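# Imploding Large Lattices: A Cubic Threshold for Interval Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval relations, introduced by Koyda and Stumme, shrink a finite lattice by imploding disjoint intervals. We ask which lattices can be reached by repeating this factorization. For every finite lattice $Q$ we find a constant $C_Q$ such that every concept lattice with $n\ge 1$ objects and more than $C_Qn^3$ concepts can be turned into $Q$ by a sequence of implosions of pure intervals, followed by one lattice-generating interval relation. The exponent $3$ is the smallest that works for all $Q$. More generally, in a nonempty class of finite lattices closed under these factorizations, the largest member with at most $n$ join-irreducibles has size $O(1)$, $n^{1+o(1)}$, $n^{2+o(1)}$, $\Theta(n^3)$ or $2^n$. The core of the proof is an extremal theorem: a closure system on $n$ objects that contains incidence orders only of graphs of bounded average degree has $O(n^3)$ closed sets. The constants are not explicit.

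## 1 Introduction

A formal context with $n$ objects can have $2^n$ concepts, and factorization is a basic way to make a large concept lattice readable. Congruences offer little freedom for this, since identifying two elements may force the whole lattice to collapse. Koyda and Stumme [16] therefore introduced *interval relations*, which implode chosen disjoint intervals and identify nothing else. They call such a relation *lattice-generating* if the factor is again a lattice, and they determine the single intervals for which this happens, the *pure* ones. Their results concern one factorization step. We study what the method can achieve when it is applied repeatedly.

**Definition 1.1.** A lattice $Q$ is an *iterated factor* of a lattice $L$ if there are lattices $L=L_0,L_1,\dots,L_t\cong Q$ such that each $L_{i+1}$ is the factor of $L_i$ by a lattice-generating interval relation. A step that implodes a single pure interval is called a *pure implosion*.

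We ask how large a concept lattice can be if some fixed lattice $Q$ is not among its iterated factors. The known bounds on the number of concepts exclude a Boolean suborder, and their exponent grows with the excluded lattice. One might expect the same here. Instead, one exponent serves all targets:

> For every lattice $Q$ there is a constant $C_Q$ such that $Q$ is an iterated factor of every concept lattice with $n\ge1$ objects and more than $C_Qn^3$ concepts. All steps but the last can be chosen to be pure implosions.

This is Theorem 6.1. The exponent is optimal, because a certain lattice with 17 elements is not an iterated factor of any product of three chains (Theorem 6.2). Thus a class of lattices closed under interval factorization either has at most cubic growth or contains every lattice. We also show that the growth exponent of a proper class is always one of $0,1,2,3$ (Theorem 6.4).

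Section 2 fixes notation, and Section 3 compares the results with earlier work. In Section 4 we show that a lattice containing the incidence order of a sufficiently dense graph can be imploded onto $Q$. Section 5 is the main part of the paper. It proves that closure systems without such suborders have at most cubic size. Section 6 combines the two results and shows their limits.

**All lattices, contexts and graphs in this paper are finite.**

## 2 Foundations

Our terminology for Formal Concept Analysis follows [9]. We write $[m]=\{1,\dots,m\}$. The sets of join- and meet-irreducible elements of a lattice $L$ are $J(L)$ and $M(L)$. A *suborder* is a subset with the induced order, and $B_k$ is the Boolean lattice with $k$ atoms. A lattice has *order dimension* at most $k$ if it is isomorphic to a suborder of $\mathbb R^k$ with the componentwise order.

A *closure system* $\mathcal L$ on a set $G$ of *objects* is a family of subsets of $G$ that contains $G$ and is closed under intersection. Its members are the *closed sets*, and $\langle A\rangle$ denotes the least closed set containing $A$. The extents of a formal context $(G,M,I)$ form a closure system isomorphic to its concept lattice. Every lattice $L$ is isomorphic to a closure system on $J(L)$, and a closure system on $n$ objects has at most $n$ join-irreducibles. The *trace* $\mathcal L|R=\{X\cap R\mid X\in\mathcal L\}$ on $R\subseteq G$ is a closure system, and $Z\mapsto\langle Z\rangle$ embeds it into $\mathcal L$ as a suborder.

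An *interval relation* $\theta$ on $L$ is an equivalence relation whose classes are intervals. The factor set $L/\theta$ carries the transitive closure of the relation $\{([x]\theta,[y]\theta)\mid x\le y\}$. If this makes $L/\theta$ a lattice, $\theta$ is *lattice-generating*. For an interval $S=[u,v]$, let $\theta_S$ be the relation whose classes are $S$ and singletons. Then
$$[x]\theta_S\le[y]\theta_S\iff x\le y\ \text{ or }\ (x\le v\text{ and }u\le y).\tag{1}$$
The interval $S$ is *nested* if it belongs to a *Penrose crown of order 3*. This means that there are intervals $[x,a]$ and $[w,y]$ such that the three intervals are pairwise disjoint and $u\le a$, $x\le y$, $w\le v$. Otherwise $S$ is *pure*.

**Lemma 2.1** (Koyda and Stumme [16]). *The relation $\theta_S$ is lattice-generating if and only if $S$ is pure.*

Besides König's lemma and the infinite Ramsey theorem, we use four classical results.

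- *Mader's theorem* [17]. For every $t$ there is a $c$ such that every graph $(V,E)$ with $|E|>c|V|$ contains a subdivision of $K_t$.
- *The sunflower lemma* [8]. For all $w$ and $p$, every sufficiently large family of sets of size at most $w$ has $p$ members whose pairwise intersections are all equal.
- *The product Ramsey theorem* [12]. For all $m$ and $q$ there is an $m'$ with the following property. If the triples $(P_1,P_2,P_3)$ of two-element subsets of $[m']$ are colored with $q$ colors, then there are $m$-element sets $A_1,A_2,A_3\subseteq[m']$ such that all triples with $P_i\subseteq A_i$ have the same color.
- *The van Kampen–Flores theorem in the plane* [19]. Under every continuous map from $K_5$ to the plane, the images of some two disjoint edges meet.

## 3 Related Work

Interval relations, Penrose crowns and pure intervals are due to Koyda and Stumme [16]. Partitions of concept lattices into convex sublattices were also studied, as *local congruences*, by Aragón, Medina and Ramírez-Poussa [2]. Gustafson's lattice minors [13] arise from a different pair of operations, modeled on matroids.

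The closest bound on the size of concept lattices is that of Albano and Chornomaz [1], which is related to the Sauer–Shelah lemma and to earlier work of Prisner [20]. A concept lattice with $n$ objects and no suborder $B_k$ has at most $\sum_{i<k}\binom ni$ elements, and this is attained. Together with Lemma 4.1 below, this bounds the size of a lattice without the iterated factor $Q$ by a polynomial whose degree grows with $Q$. We replace that degree by $3$.

Our statements are modeled on Mader's theorem for graphs [17] and on the growth rate theorem of Geelen, Kung and Whittle for matroids [11]. Exponents that do not depend on the excluded pattern also occur for matrices, in the theorems of Marcus and Tardos [18] and of Klazar and Marcus [15]. There the number of coordinates is fixed in advance, whereas we make no assumption on the order dimension.

The sparseness condition of Section 4 resembles the condition that a hypergraph has hereditarily linear Delaunay graphs. That condition bounds the VC-dimension, and gives bounds on the number of hyperedges whose exponent depends on the linearity constant (see [14, Lemma 2.6]). Cubic bounds are known for hypergraphs defined by pseudo-disks in the plane [6]. Growth exponents of set systems are studied in model theory under the name VC-density [3]. They need not be integers, although they are for semilinear set systems [5].

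Several of our tools are borrowed. The boxes of Section 5 resemble the arrays that define dp-rank in model theory. Lemma 5.9 uses the sampling argument of Clarkson and Shor [7] and of Gärtner and Welzl [10]. The proof of Theorem 6.2 adapts the projection argument for the easy direction of Schnyder's theorem [4, 21].

## 4 Imploding Incidence Orders of Graphs

### 4.1 Suborders and Subdivisions

Pure implosions can be used to delete elements.

**Lemma 4.1.** *If a suborder $K$ of a lattice $L$ is a lattice, then $L$ can be turned into $K$ by pure implosions.*

*Proof.* Suppose first that $K\supseteq J(L)\cup M(L)$. For $x\in L$, let $y$ be the supremum in $K$ of $\{j\in J(L)\mid j\le x\}$. Then $y\ge x$, and $y$ lies below every meet-irreducible above $x$. Hence $y=x$, and so $K=L$.

If $K\ne L$, we may therefore assume, by duality, that some $x\notin K$ has a unique upper neighbor $x^*$. The suborder $L\setminus\{x\}$ is closed under meets and contains the top, so it is a lattice. By (1), it is isomorphic to $L/\theta_{[x,x^*]}$. The interval $[x,x^*]$ is pure by Lemma 2.1, and we finish by induction. ∎

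**Definition 4.2.** Let $D$ be an orientation of a simple graph. A *source* of a cycle of this graph is a vertex that both incident arcs of the cycle leave. We call $D$ *wavy* if every cycle has at least three sources. In that case $L(D)$ denotes the vertex set of $D$, ordered by reachability, with a new bottom and a new top.

**Lemma 4.3.** *If $D$ is wavy, then $L(D)$ is a lattice, and the two ends of each arc form an interval of $L(D)$.*

*Proof.* It suffices for the first claim to find, whenever $a,b\le c,d$, an element $z$ with $a,b\le z\le c,d$. Suppose this fails. Choose a counterexample in which neither $a$ nor $b$ can be raised and neither $c$ nor $d$ can be lowered. Its entries are four distinct vertices of $D$. Choose directed paths from each of $a,b$ to each of $c,d$.

Two of these paths with different starts and different ends are disjoint, since a common vertex could serve as $z$. Two paths with the same start, or the same end, meet only there, by the choice of the counterexample. So the paths form a cycle with two sources, a contradiction.

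An element strictly between the ends of an arc would give a cycle with one source. ∎

**Lemma 4.4.** *Let $D$ be wavy. Let $D'$ arise from $D$ by replacing the arcs by internally disjoint oriented paths, each of which has at least one arc pointing in the original direction. Then $D'$ is wavy, and $L(D')$ can be turned into $L(D)$ by pure implosions.*

*Proof.* A cycle of $D'$ changes direction at least as often as the corresponding cycle of $D$. Hence $D'$ is wavy.

On each path, mark one arc that points in the original direction. Contracting an unmarked arc gives a digraph $D''$ of the same kind, and $L(D'')$ is the factor of $L(D')$ by the corresponding two-element interval. Both are lattices, so this interval is pure by Lemma 2.1. Contracting all unmarked arcs in turn yields $D$. ∎

**Lemma 4.5.** *Every lattice $Q$ is isomorphic to $L(D)/\theta$ for a wavy digraph $D$ and an interval relation $\theta$.*

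*Proof.* We may assume $|Q|\ge2$. Take two vertices $q^-,q^+$ for each $q\in Q\setminus\{0,1\}$. Draw an arc from $p^-$ to $q^+$ whenever $q$ equals or covers $p$.

A cycle of length $2l$ has $l$ sources, so we only have to exclude a cycle on $p_1^-,p_2^-,q_1^+,q_2^+$. Given one, put $s=p_1\vee p_2$. Since $p_1\ne p_2$, we may assume $s\ne p_1$. Then $p_1<s\le q_i$ forces $s=q_i$ for both $i$, a contradiction.

Let $\theta$ implode the intervals $\{q^-,q^+\}$. Between these classes, the factor order is generated by the covering relation of $Q$. Hence $L(D)/\theta\cong Q$. ∎

### 4.2 Sparse Lattices

**Definition 4.6.** A lattice *represents* a graph $(V,E)$ if it has elements $a_v$ $(v\in V)$ and $x_e$ $(e\in E)$ such that $a_v\le x_e$ holds exactly when $v\in e$. For an integer $c\ge1$, the lattice is *$c$-sparse* if $|E|\le c|V|$ for every graph it represents.

In a closure system we may take arbitrary sets of objects for the $a_v$, because they can be replaced by their closures. Traces of $c$-sparse closure systems are $c$-sparse.

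**Proposition 4.7.** *For every wavy digraph $D$ there is a $c$ such that every lattice that is not $c$-sparse can be turned into $L(D)$ by pure implosions.*

*Proof.* Let $t\ge3$ be at least the number of vertices of $D$, and take $c$ from Mader's theorem. Subgraphs of represented graphs are represented. So a lattice $L$ that is not $c$-sparse represents a subdivision $H$ of $K_t$. We may assume that $x_{\{v,w\}}=a_v\vee a_w$ for every edge.

Every vertex of $H$ has degree at least two. For $v\ne w$, some edge therefore contains $w$ but not $v$, and so $a_v\not\le a_w$. It follows that no $x_e$ lies below any $a_w$. Moreover, $x_e\le x_f$ implies $e=f$. Thus these elements form a copy of the vertex–edge incidence order of $H$. This order has no least or greatest element, so the copy avoids $0$ and $1$.

Choose a subgraph $H'$ of $H$ that is a subdivision of the graph underlying $D$. Let $D'$ have the vertices and edges of $H'$ as its vertices, with an arc from $v$ to $e$ whenever $v\in e$. Each edge of $H'$ contributes arcs in both directions, so $D'$ arises from $D$ as in Lemma 4.4. Since $L(D')$ is isomorphic to a suborder of $L$, Lemmas 4.1 and 4.4 complete the proof. ∎

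## 5 Counting Closed Sets in Sparse Closure Systems

Throughout this section $c$ is fixed, $d=2c+1$, and all closure systems are $c$-sparse. Our aim is a cubic bound on their size.

The argument is local. In an extremal counterexample, almost every closed set can be shrunk by a bounded amount while any two prescribed objects are retained. We show that this produces a three-dimensional grid just below many closed sets. There are only $O(n^3)$ such grids, so some grid is shared by many closed sets. These supply a fourth dimension, which sparseness forbids.

### 5.1 Boxes

A set $A$ of objects is *independent* if $a\notin\langle A\setminus\{a\}\rangle$ for all $a\in A$. For closed sets $Y\subseteq X$, we say that $Y$ lies at *depth* $|X\setminus Y|$ below $X$.

**Lemma 5.1.**

a) *Every independent set has at most $d$ elements.*

b) *There is a function $\beta$, depending only on $c$, such that at most $\beta(w)$ closed sets lie at depth at most $w$ below any closed set.*

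*Proof.* a) If $A$ is independent and $|A|=t$, then the sets $\{a\}$ and $\langle\{a,b\}\rangle$ with $a,b\in A$ represent $K_t$. Hence $\binom t2\le ct$.

b) Consider the differences $X\setminus Y$ of size at most $w$, for closed $Y\subseteq X$. If there are sufficiently many, the sunflower lemma gives $d+2$ of them with a common pairwise intersection. At least $d+1$ of these, say $X\setminus Y_i$, contain an object $a_i$ outside that intersection. Then $a_j\in Y_i$ exactly when $j\ne i$. So the $a_i$ are independent, contradicting a). ∎

**Definition 5.2.** Let $u=(u_i(s))_{i\in[r],\,s\in[m]}$ be an array of objects with $r$ rows. For $a\in[m]^r$, write $u(a)=\{u_1(a_1),\dots,u_r(a_r)\}$. A *witness* for $a$ is a closed set that contains $u(a)$ but no entry $u_i(s)$ with $s<a_i$. The array is an *$(r,m)$-box* if every $a$ has a witness.

Row $i$ of a box is *nominal* if, for every $a$, the set $\langle u(a)\rangle$ contains no $u_i(s)$ with $s>a_i$. It is *ordinal* if this set always contains all of them.

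In a box, $\langle u(a)\rangle$ is the least witness for $a$, and the entries of each row are distinct. Deleting the same number of entries from every row leaves a box, which we call a *subbox*.

**Example 5.3.** Take $r$ disjoint rows of $m$ objects, and call a set closed if it meets every row in a final segment. This closure system is a product of $r$ chains, and its objects form a box with ordinal rows. If we instead allow the empty set, the singletons and the whole row in one of the rows, that row becomes nominal.

**Lemma 5.4.** *Let $m>2c$.*

a) *There is no $(4,m)$-box, and there is no $(3,m)$-box with a nominal row.*

b) *There is an $m'$, depending only on $m$, such that every $(3,m')$-box has a $(3,m)$-subbox whose rows are all ordinal.*

*Proof.* a) In a $(4,m)$-box, put
$$A_s=\{u_1(s),u_2(m+1-s)\},\qquad \tilde A_t=\{u_3(t),u_4(m+1-t)\}.$$
A witness for $(s,m+1-s,t,m+1-t)$ contains $A_s$ and $\tilde A_t$, and none of the other sets just defined. So $K_{m,m}$ is represented, although $m^2>2cm$. In a $(3,m)$-box whose third row is nominal, use $\tilde A_t=\{u_3(t)\}$ and the least witnesses instead.

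b) Color a triple of pairs $s_i<t_i$, $i\in[3]$, with the set
$$\{i\mid u_i(t_i)\in\langle u(s_1,s_2,s_3)\rangle\}.$$
The product Ramsey theorem gives three index sets of size $m+1$ on which the color is constant. Delete the largest index from each. Every row of the resulting subbox is nominal or ordinal, and a) excludes nominal rows. ∎

### 5.2 Boxes Just Below a Closed Set

We first treat an infinite version of the local problem, phrased in terms of the differences $X\setminus Y$. An *$(r,m)$-pattern* in a family $\mathcal S$ of sets is an array $(u_i(s))_{i\in[r],\,s\in[m]}$ of elements of $\bigcup\mathcal S$, together with members $S_a\in\mathcal S$ for $a\in[m]^r$, such that
$$u_i(a_i)\notin S_a\quad\text{and}\quad u_i(s)\in S_a\ \text{ for all } i \text{ and all } s<a_i .$$

**Lemma 5.5.** *Let $k\ge0$. Let $\mathcal S$ be a family of finite sets that contains $\emptyset$ and is closed under finite unions. Suppose that, for every set $K$ with $|K|\le k$, the members disjoint from $K$ have an infinite union. Then $\mathcal S$ has a $(k+1,m)$-pattern for every $m$.*

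*Proof.* We use induction on $k$. Choose distinct elements $g_1,g_2,\dots$ of $\bigcup\mathcal S$ one at a time, as follows. Once $g_l$ is chosen, call a pair $(I,l)$ with $I\subseteq[l-1]$ *separable* if some member contains $g_l$ and no $g_i$ with $i\in I$. For each separable pair, fix such a member $S(I,l)$. Choose all later elements outside the members fixed so far. This is possible because only finitely many elements are excluded at any stage.

By Ramsey's theorem we may pass to an infinite subsequence, and renumber it, so that for each $j\in[k]$ either all or none of the pairs $(I,l)$ with $|I|=j$ are separable. All pairs $(\emptyset,l)$ are separable. Let $r$ be the least $j\in[k]$ for which none is separable, and put $r=k+1$ if there is no such $j$.

Put $u_i(s)=g_{(i-1)m+s}$ for $i\in[r]$ and $s\in[m]$. For $a\in[m]^r$, define
$$I_i=\{(j-1)m+a_j\mid j<i\},\qquad S_a=\bigcup_{i\in[r]}\ \bigcup_{s<a_i}S\bigl(I_i,(i-1)m+s\bigr).$$
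These members exist because $|I_i|<r$. The member indexed by $i$ and $s$ contains $u_i(s)$. It avoids $u_j(a_j)$ for $j<i$ by definition, and for $j\ge i$ because these elements were chosen later. So we have an $(r,m)$-pattern, and we are done if $r=k+1$.

Otherwise let $K_0=\{g_1,\dots,g_r\}$. By the choice of $r$, a member that avoids $K_0$ avoids every $g_l$. Let $Z$ be the finite set $\bigcup_aS_a$. The family
$$\{S\setminus Z\mid S\in\mathcal S,\ S\cap K_0=\emptyset\}$$
satisfies the hypothesis for $k-r$. It therefore has a $(k-r+1,m)$-pattern, with an array $v$ and members $T_b\setminus Z$, where $T_b\in\mathcal S$ avoids $K_0$. No $S_a$ contains an entry of $v$, and no $T_b$ contains an entry of $u$. Hence the rows of $u$ and $v$, with the members $S_a\cup T_b$, form a $(k+1,m)$-pattern. ∎

**Definition 5.6.** A closed set $Y$ is *$(k,w)$-rigid* if there is a set $K\subseteq Y$ with $|K|\le k$ such that every closed proper subset of $Y$ containing $K$ lies at depth greater than $w$ below $Y$.

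A closed set $X$ *carries* a box *within depth $W$* if there is a closed set $X^-$ at depth at most $W$ below $X$ such that

- all entries of the box lie in $X\setminus X^-$, and
- every $a$ has a witness $X_a$ with $X^-\subseteq X_a\subseteq X$.

We call $X^-$ the *floor* of the box.

**Lemma 5.7.** *For all integers $0\le j\le k$ and $m\ge1$, and every function $F\colon\mathbb N_0\to\mathbb N$, there is a $W$ with the following property. Let $X$ be closed, and let $A\subseteq X$ with $|A|\le j$. Suppose that, for each $s\le W$, no closed set containing $A$ at depth $s$ below $X$ is $(k,F(s))$-rigid. Then $X$ carries a $(k-j+1,m)$-box within depth $W$ whose floor contains $A$.*

*Proof.* The family $\mathcal S=\{X\setminus Y\mid Y\text{ closed},\ A\subseteq Y\subseteq X\}$ contains $\emptyset$ and is closed under unions. It has at most $\beta(w)$ members of size at most $w$. The assumption on rigidity gives the following extension property.

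(E) If $S\in\mathcal S$ has size at most $W$ and is disjoint from a set $K$ with $|K|\le k-j$, then some member $S'\supsetneq S$ of size at most $|S|+F(|S|)$ is also disjoint from $K$.

It suffices to find a $(k-j+1,m)$-pattern in $\mathcal S$ whose entries and members all lie in one member of size at most $W$. Taking complements in $X$ then gives the witnesses and the floor.

Suppose that for every $W$ some such family $\mathcal S_W$ has no pattern of this kind. Call the subfamily of members of size at most $w$ the *$w$-truncation*. For each $w$, the $w$-truncations have only finitely many isomorphism types as set systems on their unions. By König's lemma, there is a family $\mathcal T$ of finite sets such that, for every $w$, its $w$-truncation is isomorphic to that of $\mathcal S_W$ for infinitely many $W$.

The family $\mathcal T$ contains $\emptyset$, is closed under finite unions, and satisfies (E) without a bound on $|S|$. Indeed, each instance of these properties can be checked in a sufficiently large truncation. Iterating (E) from $\emptyset$ verifies the hypothesis of Lemma 5.5 for $k-j$. So $\mathcal T$ has a $(k-j+1,m)$-pattern. This pattern lies in a single member, of size $w$ say, and hence also occurs in some $\mathcal S_W$ with $W\ge w$. This is a contradiction. ∎

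### 5.3 Sequences with Few Rigid Sets

We now consider sequences of closure systems $\mathcal L_\nu$ with $n_\nu\ge1$ objects and $N_\nu$ closed sets. We usually omit the index $\nu$. Asymptotic notation refers to $\nu\to\infty$. In particular, $\Omega(N)$ means at least $\varphi N$ for some constant $\varphi>0$ and all large $\nu$.

**Definition 5.8.** Let $k\ge1$. A sequence with $N\to\infty$ is a *$k$-sequence* if
$$\lim_{w\to\infty}\ \limsup_{\nu\to\infty}\ \frac{|\{Y\in\mathcal L\mid Y\text{ is }(k,w)\text{-rigid}\}|}{N}=0.$$
A sequence *concentrates at depth $s$* if, along some subsequence, there are families $\mathcal Z\subseteq\mathcal L$ of size $o(N)$ such that $\Omega(N)$ closed sets have a member of $\mathcal Z$ at depth at most $s$ below them.

Subsequences of $k$-sequences are $k$-sequences. No sequence concentrates at depth $0$.

**Lemma 5.9.** *Let $\alpha>k\ge1$. Let $\mathfrak F$ be a class of $c$-sparse closure systems on nonempty sets that is closed under traces on nonempty subsets. If $N/n^\alpha$ is unbounded on $\mathfrak F$, then $\mathfrak F$ contains a $k$-sequence with $n^\alpha=o(N)$.*

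*Proof.* Take a sequence with $N/n^\alpha\to\infty$. Replace each member by a trace on a nonempty set for which this ratio is largest. Then $N/n^\alpha$, $N$ and $n$ tend to infinity, and every set $R$ of objects satisfies
$$\bigl|\mathcal L|R\bigr|\le 1+N(|R|/n)^\alpha .$$

Fix $w>2d$ and put $\tau=2d/w$. Let $R$ contain each object independently with probability $\tau$. By the law of large numbers,
$$\mathbb E\,\bigl|\mathcal L|R\bigr|\le(\tau^\alpha+o(1))N.\tag{2}$$

Let $Y$ be $(k,w)$-rigid, with $K$ as in Definition 5.6, and put $Y_R=\langle K\cup(Y\cap R)\rangle$. For $g\in Y\setminus K$, let $E_g$ be the event
$$g\notin\bigl\langle K\cup((Y\cap R)\setminus\{g\})\bigr\rangle .$$
This event is independent of the event $g\in R$. The objects $g\in R$ for which $E_g$ holds form an independent set. Lemma 5.1 a) therefore gives $\tau\sum_g\Pr(E_g)\le d$. Every $g\in Y\setminus Y_R$ satisfies $E_g$, so
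$$\mathbb E\,|Y\setminus Y_R|\le d/\tau=w/2 .$$

By rigidity, $Y_R\ne Y$ implies $|Y\setminus Y_R|>w$. Hence $Y_R=Y$ with probability at least $1/2$. This event is independent of $K\subseteq R$, so $\langle Y\cap R\rangle=Y$ with probability at least $\tau^k/2$.

Different closed sets with $\langle Y\cap R\rangle=Y$ have different traces on $R$. By (2), the number of $(k,w)$-rigid sets is thus at most $(2\tau^{\alpha-k}+o(1))N$. Since $\tau^{\alpha-k}\to0$ as $w\to\infty$, we have a $k$-sequence. ∎

**Lemma 5.10.** *In a $k$-sequence, let $\mathcal X\subseteq\mathcal L$ have size $\Omega(N)$. Let $0\le j\le k$, and for each $X\in\mathcal X$ let a set $A(X)\subseteq X$ of size at most $j$ be given. For every $m$ there is a constant $W$ such that one of the following holds along a subsequence.*

i) *There are $\Omega(N)$ sets $X\in\mathcal X$ that carry a $(k-j+1,m)$-box within depth $W$ whose floor contains $A(X)$.*

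ii) *There is a family $\mathcal Z\subseteq\mathcal L$ of size $o(N)$ such that, for $\Omega(N)$ sets $X\in\mathcal X$, some member of $\mathcal Z$ contains $A(X)$ and lies at depth at most $W$ below $X$.*

*Proof.* Let $|\mathcal X|\ge\varphi N$. Count the sets $X\in\mathcal X$ for which some $(k,w)$-rigid set contains $A(X)$ and lies at depth $s$ below $X$. Let $p(s,w)$ be the limit superior of this number divided by $N$.

Suppose that $\varepsilon=\inf_wp(s,w)$ is positive for some $s$. Choose indices $\nu_1<\nu_2<\cdots$ such that, at the index $\nu_w$, the count for $(s,w)$ is at least $\varepsilon N/2$ and the proportion of $(k,w)$-rigid sets exceeds its limit superior by at most $1/w$. Taking these rigid sets as $\mathcal Z$ gives ii) with $W=s$.

Otherwise choose $F(s)$ with $p(s,F(s))<\varphi2^{-s-2}$ for each $s\ge0$, and take $W$ from Lemma 5.7. Summing over $s\le W$ shows that, for large $\nu$, at least $\varphi N/2$ members of $\mathcal X$ satisfy the hypothesis of that lemma. This gives i). ∎

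Concentration may prevent us from applying Lemma 5.7 directly. The next lemma shows that it yields a box by itself.

**Lemma 5.11.** *If a $k$-sequence concentrates at some depth, then for every $m$ one of its members has a $(k+1,m)$-box with a nominal row.*

*Proof.* Let $s\ge1$ be the least depth at which the sequence concentrates, and pass to a subsequence that shows this. We obtain a family $\mathcal Z$ of size $o(N)$, a family $\mathcal X$ of size $\Omega(N)$, and for each $X\in\mathcal X$ a set $Y(X)\in\mathcal Z$ at depth at most $s$ below $X$. Remove the members of $\mathcal Z$ from $\mathcal X$, and choose objects $g(X)\in X\setminus Y(X)$.

The set $\langle Y(X)\cup\{g(X)\}\rangle$ lies at depth at most $s-1$ below $X$. If the number of distinct pairs $(Y(X),g(X))$ were $o(N)$ along a subsequence, the sequence would concentrate at depth $s-1$. So there are $\Omega(N)$ such pairs. Keeping one $X$ for each, we may assume that
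$$X\mapsto(Y(X),g(X))\ \text{ is injective on }\mathcal X.\tag{3}$$
Apply Lemma 5.10 with $j=1$, $A(X)=\{g(X)\}$ and $m+s$ in place of $m$. We may assume $W\ge s$.

*Case ii) is impossible.* In this case $\Omega(N)$ sets $X$ have a second closed subset $Y'(X)$ at depth at most $W$. It contains $g(X)$ and belongs to a family $\mathcal Z'$ of size $o(N)$. The set $Y'(X)\setminus Y(X)$ contains $g(X)$ and has at most $s$ elements. By (3), each ordered pair $(Y(X),Y'(X))$ thus arises from at most $s$ sets $X$. We can therefore keep $\Omega(N)$ sets $X$ for which the two-element sets $e(X)=\{Y(X),Y'(X)\}$ are distinct.

For each integer $t$, consider the graph with
$$V_t=\{Z\in\mathcal Z\cup\mathcal Z'\mid t-W\le|Z|\le t\},\qquad E_t=\{e(X)\mid |X|=t\}.$$
We have $\sum_t|V_t|=o(N)$ and $\sum_t|E_t|=\Omega(N)$. For large $\nu$, some $t$ therefore satisfies $|E_t|>c\,2^{\beta(W)}|V_t|$.

Choose a subset $V\subseteq V_t$ uniformly at random. Retain an edge $e(X)\in E_t$ if the members of $V$ contained in $X$ are exactly its two ends. At most $\beta(W)$ members of $V_t$ are contained in $X$, so each edge is retained with probability at least $2^{-\beta(W)}$. For some $V$, more than $c|V|$ edges are retained. The members of $V$ and the corresponding sets $X$ represent this graph, which contradicts sparseness.

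*Case i).* Now $\Omega(N)$ sets $X$ carry a $(k,m+s)$-box within depth $W$, with $g(X)\in X^-$. Since $|\mathcal Z|=o(N)$, there is a set $Y\in\mathcal Z$ such that the number of these $X$ with $Y(X)=Y$ tends to infinity. Consider only those $X$. By (3), their objects $g(X)$ are distinct, and they all lie outside $Y$.

At most $s$ entries of each row lie outside $Y$. So each $X$ carries a $(k,m)$-subbox with entries in $Y\setminus X^-$. The closed set $Y\cap X^-$ lies at depth at most $W$ below $Y$. Hence there are at most $\beta(W)W^{km}$ possible arrays, and the number of sets $X$ that share the most frequent array $u$ tends to infinity.

Draw an arc from $X$ to $X'\ne X$ if $g(X')\in X$. All out-degrees are at most $s$, so the underlying graph is $(2s+1)$-colorable. For large $\nu$ we therefore find sets $X^1,\dots,X^m$ sharing $u$, with $g(X^q)\notin X^p$ whenever $q\ne p$.

Add the row $g(X^1),\dots,g(X^m)$ to $u$. The witness $X^p_a$ lies between the floor of $X^p$ and $X^p$. It thus contains $g(X^p)$ and no other entry of the new row. So the extended array is a $(k+1,m)$-box, and its new row is nominal. ∎

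**Corollary 5.12.** *For every $m$, every $k$-sequence has a member with a $(k+1,m)$-box.*

*Proof.* Apply Lemma 5.10 with $\mathcal X=\mathcal L$ and $j=0$. In case i) we are done. In case ii) the sequence concentrates, and Lemma 5.11 applies. ∎

### 5.4 The Cubic Bound

Lemmas 5.4 and 5.9 and Corollary 5.12 already give the bound $O(n^\alpha)$ for every $\alpha>3$. To reach the exponent $3$ itself, we count three-dimensional boxes.

**Theorem 5.13.** *For every $c$ there is a constant $C$ such that every $c$-sparse closure system on $n\ge1$ objects has at most $Cn^3$ closed sets.*

*Proof.* Suppose not. Lemma 5.9, with $k=2$ and $\alpha=3$, gives a $2$-sequence with $n^3=o(N)$. Put $m=2c+1$. By Lemmas 5.4 a) and 5.11, this sequence does not concentrate at any depth.

Take $m'$ from Lemma 5.4 b), and apply Lemma 5.10 with $\mathcal X=\mathcal L$, $j=0$ and $m'$. Case ii) is excluded. So, along a subsequence, $\Omega(N)$ closed sets $X$ carry a $(3,m')$-box within a constant depth $W$. For each such $X$, fix a $(3,m)$-subbox $u^X$ with ordinal rows, together with its floor $X^-$ and witnesses $X_a$.

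*There are $O(n^3)$ arrays $u^X$.* The set $T=\langle u^X(1,1,1)\rangle$ is generated by three objects, so there are at most $n^3$ choices for it. We have $T\subseteq X$, so $T\cap X^-$ lies at depth at most $W$ below $T$. Since the rows are ordinal, all entries of $u^X$ lie in $T\setminus X^-$. The number of arrays is therefore at most $n^3\beta(W)W^{3m}$.

*For a fixed array $u$, the sets $\langle T\cup X^-\rangle$ with $u^X=u$ take at most $2^m$ values.* Let $H$ be the union of the floors of these $X$. Suppose that the sets $\langle T\cup\{h\}\rangle$, $h\in H$, take at least $m$ values. Choose $h_1,\dots,h_m\in H$ giving distinct values, listed in order of nonincreasing size. Then
$$h_q\notin\langle T\cup\{h_p\}\rangle\quad\text{for }q<p.$$

For $a\in[m]^3$ and $p\in[m]$, consider the closed set $\langle u(a)\cup\{h_p\}\rangle$. It lies in $\langle T\cup\{h_p\}\rangle$, so it contains no $h_q$ with $q<p$. It also lies in the witness $X_a$ of any $X$ with $u^X=u$ and $h_p\in X^-$, so it contains no $u_i(s)$ with $s<a_i$. Adding the row $h_1,\dots,h_m$ to $u$ therefore gives a $(4,m)$-box, contrary to Lemma 5.4 a).

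Hence the sets $\langle T\cup\{h\}\rangle$ take fewer than $m$ values. Each $\langle T\cup X^-\rangle$ is the join of $T$ and some of these values, which proves the claim.

Altogether, the sets $\langle T\cup X^-\rangle$ form a family of size $O(n^3)=o(N)$. Each of them lies between the corresponding $X^-$ and $X$. So the sequence concentrates at depth $W$, a contradiction. ∎

## 6 Iterated Factors of Large Lattices

### 6.1 The Threshold

**Theorem 6.1.** *For every lattice $Q$ there is a constant $C_Q$ with the following property. Let $(G,M,I)$ be a formal context with $n=\min(|G|,|M|)\ge1$ and more than $C_Qn^3$ concepts. Then its concept lattice can be turned into $Q$ by a sequence of pure implosions, followed by one factorization by a lattice-generating interval relation.*

*In particular, this holds for every lattice $L$ with $|L|\ge2$ and $|L|>C_Q|J(L)|^3$.*

*Proof.* Write $Q\cong L(D)/\theta$ as in Lemma 4.5. Take $c$ from Proposition 4.7 and $C$ from Theorem 5.13. If there are more than $C|G|^3$ extents, they do not form a $c$-sparse closure system. So pure implosions turn the concept lattice into $L(D)$, and $\theta$ turns $L(D)$ into $Q$.

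Interval relations and purity are self-dual. The same argument, applied to the intents and the dual of $Q$, therefore gives a constant for $|M|$. Let $C_Q$ be the larger of the two constants. ∎

### 6.2 Sharpness

Let $Q_5$ be the vertex–edge incidence order of $K_5$ with a bottom and a top added. It is a lattice with 17 elements.

**Theorem 6.2.** *The lattice $Q_5$ is not an iterated factor of any lattice of order dimension at most $3$. In particular, for $Q=Q_5$, the threshold in Theorem 6.1 cannot be replaced by any function that is $o(n^3)$.*

*Proof.* Call a subset of a lattice *connected* if it induces a connected subgraph of the undirected covering graph. Let $\theta$ be a lattice-generating interval relation. Its classes are connected. If one class covers another in the factor lattice, they contain comparable elements, and a maximal chain between these elements stays in the two classes. So preimages of connected sets under the factor map are connected. This property passes to compositions of factor maps.

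Suppose that $f\colon L\to Q_5$ is such a composition and that $L$ is a suborder of $\mathbb R^3$. For each vertex $v$ of $K_5$, choose a point $x_v\in f^{-1}(v)$. For each edge $e=\{v,w\}$, the set $f^{-1}(\{v,e,w\})$ is connected. So there is a polygonal path $\gamma_e$ from $x_v$ to $x_w$ whose segments join comparable elements of this set. Project all these paths to a plane along the direction $(1,1,1)$.

Let $e=\{v,w\}$ and $e'=\{v',w'\}$ be disjoint edges whose projected paths meet. Two points with the same projection are comparable, so we may assume that $p\le p'$ for some $p\in\gamma_e$ and $p'\in\gamma_{e'}$. Let $x$ be the lower end of a segment of $\gamma_e$ containing $p$, and let $y$ be the upper end of a segment of $\gamma_{e'}$ containing $p'$. Then $x\le y$, and hence $f(x)\le f(y)$. But no element of $\{v,e,w\}$ is comparable with an element of $\{v',e',w'\}$. So disjoint edges have disjoint images, which contradicts the van Kampen–Flores theorem.

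For the second claim, note that the product of three chains with $m+1$ elements each has $3m$ join-irreducibles and $(m+1)^3$ elements. ∎

The last step in Theorem 6.1, which implodes several intervals at once, cannot be omitted.

**Proposition 6.3.** *Let $k\ge4$, and let $S$ be a pure interval of $L$. If $L/\theta_S$ has a suborder isomorphic to $B_k$, then so has $L$.*

*Proof.* A lattice has such a suborder exactly when it has elements $a_i,b_i$ $(i\in[k])$ with $a_i\le b_j\Leftrightarrow i\ne j$. Let $a_i,b_i\in L$ be representatives of such elements of $L/\theta_S$, where $S=[u,v]$. Put $P=\{i\mid a_i\le v\}$ and $R=\{j\mid u\le b_j\}$. By (1), these sets are disjoint and $a_i\not\le b_i$ for all $i$. Moreover, for $i\ne j$, the relation $a_i\le b_j$ can fail only if $i\in P$ and $j\in R$.

If it never fails, we are done. So assume $a_1\not\le b_2$, with $1\in P$ and $2\in R$. If $P=[k]\setminus\{2\}$, then $R=\{2\}$, and replacing $b_2$ by $v$ gives the required elements of $L$. The case $R=[k]\setminus\{1\}$ is dual.

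Otherwise the sets $[k]\setminus(P\cup\{2\})$ and $[k]\setminus(R\cup\{1\})$ are nonempty. They are not the same singleton, because $k\ge4$ and $P\cap R=\emptyset$. Choose $p$ in the first set and $q\ne p$ in the second. Then $a_p\le b_2$, $a_p\le b_q$ and $a_1\le b_q$. The intervals $S$, $[a_p,b_2]$ and $[a_1,b_q]$ are pairwise disjoint, because $a_p\not\le v$, $a_1\not\le b_2$ and $u\not\le b_q$. Since $u\le b_2$ and $a_1\le v$, they form a Penrose crown of order 3. This contradicts the purity of $S$. ∎

A product of $k-1$ chains has no suborder $B_k$, and it can have $\Omega(n^{k-1})$ elements with $n$ join-irreducibles. So with pure implosions alone, no fixed exponent serves all targets.

### 6.3 Growth Rates

**Theorem 6.4.** *Let $\mathfrak C$ be a nonempty class of lattices that contains all iterated factors of its members, and let*
$$\gamma(n)=\max\{|L| : L\in\mathfrak C,\ |J(L)|\le n\}.$$
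*Then exactly one of the following holds:*

i) *$\gamma$ is bounded;*

ii) *$\gamma(n)=n^{1+o(1)}$;*

iii) *$\gamma(n)=n^{2+o(1)}$;*

iv) *$\gamma(n)=\Theta(n^3)$;*

v) *$\mathfrak C$ contains every lattice, and $\gamma(n)=2^n$.*

*Proof.* Suppose that $\mathfrak C$ omits some lattice. By Lemma 4.5 and Proposition 4.7, there is a $c$ such that all its members are $c$-sparse. Let $\mathfrak F$ consist of the closure systems on nonempty sets that belong to $\mathfrak C$. By Lemma 4.1, it is closed under traces on nonempty subsets. Let $r$ be the largest number in $[3]$ such that, for every $m$, some member of $\mathfrak F$ has an $(r,m)$-box. Put $r=0$ if there is no such number.

Any $m$ objects with distinct closures form a $(1,m)$-box when listed by nonincreasing size of their closures. So if $r=0$, the members of $\mathfrak F$ have boundedly many closures of single objects, and i) holds.

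Let $r\ge1$. Witnesses for different $a\in[m]^r$ have different traces on the at most $rm$ entries of an $(r,m)$-box. Hence $\gamma(n)\ge\lfloor n/r\rfloor^r$. If $r=3$, Theorem 5.13 gives iv).

Finally, let $r\in\{1,2\}$ and $\alpha>r$. If $\gamma(n)$ were not $O(n^\alpha)$, Lemma 5.9 would give an $r$-sequence in $\mathfrak F$. Corollary 5.12 would then give $(r+1,m)$-boxes for every $m$, contrary to the choice of $r$. So ii) or iii) holds. ∎

**Example 6.5.** All five cases occur. The one-element lattices satisfy i), the chains satisfy ii), and the class of all lattices satisfies v). By Theorem 6.2, the iterated factors of lattices of order dimension at most $3$ satisfy iv).

The iterated factors of lattices of order dimension at most $2$ satisfy iii). This class omits $Q_5$ and contains all products of two chains, so $r\ge2$. If $r=3$, the first entries of the rows of a $(3,2)$-box would be independent, and the class would contain $B_3$ by Lemma 4.1. Now $B_3$ is the incidence order of a triangle with bounds added. Projecting along $(1,1)$ as in Theorem 6.2 would give three points on a line, each two of them joined by a path that avoids the third. This is impossible.

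## 7 Discussion and Conclusion

We have determined the order of magnitude beyond which size alone guarantees that a concept lattice can be imploded onto a prescribed lattice. A cubic bound in the number of objects or attributes suffices for every target, and for some targets nothing smaller does. The number $3$ has a simple origin. Two ordinal rows, traversed in opposite directions, behave like one nominal row. Four rows therefore produce complete bipartite graphs, and from these every lattice can be reached. Products of three chains remain constrained by planarity.

Two questions are left open. First, our proof passes to subsequences and uses König's lemma, so it gives no explicit value for $C_Q$. A quantitative version would be needed to apply the theorem to data. Second, we do not know whether cases ii) and iii) of Theorem 6.4 can be sharpened to $\Theta(n)$ and $\Theta(n^2)$. The count in Theorem 5.13 requires all rows to be ordinal, and sparseness enforces this only for boxes with three rows.
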